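# Short proofs of recovery bounds and linear convergence in multi-response errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariates of a multi-response regression are noisy or partly missing, a low-rank coefficient matrix can be estimated by minimizing a corrected quadratic loss with a nuclear norm penalty. Li and Wu stated two main theorems for this possibly nonconvex estimator: a recovery bound for its global solutions, and linear convergence of the proximal gradient method. In this paper, both are given short, self-contained proofs. In the statistical aspect, a termwise comparison of singular values replaces the subspace decomposition and the cone condition, and the constants $544$ and $4+32\sqrt{17}$ both drop to $25$. In the computational aspect, the restricted convexity and smoothness conditions reduce to eigenvalue bounds. A one-step contraction then replaces the analysis by epochs and gives a faster rate under weaker assumptions.

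## 1 Introduction

Covariates are often recorded with error, and regression methods designed for clean data are then biased. Several remedies are available for sparse linear models. Rosenbaum and Tsybakov modified the Dantzig selector [13]. Loh and Wainwright inserted unbiased surrogates into the least squares loss and analysed the resulting nonconvex program [7, 8]. Datta and Zou restored convexity by a projection onto the positive semidefinite cone [2].

Li and Wu [4] extended the surrogate approach to multivariate responses with an exactly or nearly low-rank coefficient matrix. Their Theorem 1 bounds the error of every global solution, and their Theorem 2 shows that proximal gradient iterates approach every global solution at a linear rate, up to a statistical tolerance.

The proofs in [4] follow two general schemes. The first, due to Negahban and Wainwright [10], splits the error along singular subspaces of the true matrix, derives a cone condition and selects an effective rank. The second, due to Agarwal, Negahban and Wainwright [1] and adapted to nonconvex problems in [6, 8], proves an approximate cone condition for the iterates and a perturbed recursion for the objective values. It then restarts this recursion over epochs with shrinking tolerances.

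We show that neither scheme is needed. The contributions are twofold. First, the recovery bounds follow from an estimate of the slack in one triangle inequality. The Frobenius and nuclear errors are bounded together, for all degrees of low-rankness at once (cf. Theorem 1). Second, the convergence theorem follows from a dichotomy. If the tolerance in the restricted convexity condition is at most half the curvature, the problem is strongly convex and the iteration is a contraction. Otherwise the assumptions force the true matrix to be small, and the iteration contracts towards it until a small ball is reached (cf. Theorem 2 and Corollary 1).

Several ingredients are known.

- The singular value inequality we use is Mirsky's [9]. Oymak et al. [12] used it to simplify recovery conditions for nuclear norm minimization, and Zhang [14] applied it to the matrix Lasso. Related inequalities appear, alongside the subspace decomposition, in later work of Li and Wu [5].
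- Giraud [3] pointed out that, in multivariate least squares, a lower isometry bound on low-rank matrices is just a bound on the smallest eigenvalue of the Gram matrix. Lemma 2 is the same observation for the conditions of [4].
- Absorbing the tolerance by means of the side constraint goes back to [7, 8], and the contraction argument for strongly convex problems is classical.

What we add is the use of the triangle slack to avoid the cone condition, the dichotomy, and the one-step estimate in its second case.

Section 2 fixes the setting, Sect. 3 states the results, Sect. 4 interprets them for the two error models, and Sect. 5 concludes. The main proofs are in the Appendix.

We close this section with notation. Let $d=\min\{d_1,d_2\}$. The singular values of $\Theta\in\mathbb R^{d_1\times d_2}$ are $\sigma_1(\Theta)\ge\dots\ge\sigma_d(\Theta)$. The nuclear, Frobenius and operator norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$, and $\langle A,B\rangle=\operatorname{trace}(A^\top B)$. We put $0^0=0$.

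## 2 Problem setup

### 2.1 Model setting

Let $Y=X\Theta^*+\epsilon$, where the $n$ rows of $X\in\mathbb R^{n\times d_1}$ are centred with covariance $\Sigma_x$. For fixed $q\in[0,1]$ and $R_q>0$, the unknown matrix $\Theta^*$ belongs to

$$\mathbb B_q(R_q)=\Big\{\Theta\in\mathbb R^{d_1\times d_2}:\ \sum_{j=1}^d\sigma_j(\Theta)^q\le R_q\Big\}.$$

For $q=0$ this means $\operatorname{rank}(\Theta^*)\le R_0$. Only a corrupted version $Z$ of $X$ is observed. Either $Z=X+W$ with noise covariance $\Sigma_w$, or each entry of $X$ is missing with probability $\rho$ and is then recorded as zero.

### 2.2 Error-corrected M-estimators

Let a symmetric matrix $\hat\Gamma$ and a matrix $\hat\Upsilon$ be surrogates for $X^\top X/n$ and $X^\top Y/n$. With $\tilde Z=Z/(1-\rho)$, the choices of [4, 7] for the two error models are

$$\Big(\frac{Z^\top Z}{n}-\Sigma_w,\ \frac{Z^\top Y}{n}\Big)\quad\text{and}\quad\Big(\frac{\tilde Z^\top\tilde Z}{n}-\rho\operatorname{diag}\frac{\tilde Z^\top\tilde Z}{n},\ \frac{\tilde Z^\top Y}{n}\Big).\tag{1}$$

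Given $\lambda,\omega>0$, the estimator $\hat\Theta$ is any global minimizer of

$$\Psi(\Theta)=\tfrac12\langle\hat\Gamma\Theta,\Theta\rangle-\langle\hat\Upsilon,\Theta\rangle+\lambda\|\Theta\|_*\quad\text{over}\quad\mathbb S=\{\Theta:\|\Theta\|_*\le\omega\}.\tag{2}$$

### 2.3 Regularity conditions

Let $\alpha_1,\alpha_2,\tau>0$. Restricted strong convexity (RSC) and restricted strong smoothness (RSM) require, respectively, that for all $\Delta\in\mathbb R^{d_1\times d_2}$,

$$\langle\hat\Gamma\Delta,\Delta\rangle\ge\alpha_1\|\Delta\|_F^2-\tau\|\Delta\|_*^2,\tag{3}$$

$$\langle\hat\Gamma\Delta,\Delta\rangle\le\alpha_2\|\Delta\|_F^2+\tau\|\Delta\|_*^2.\tag{4}$$

We write $\nu$ for the noise level $\phi(\mathbb Q,\sigma_\epsilon)\sqrt{\max(d_1,d_2)/n}$ of [4]; its particular form plays no role. The deviation condition and the restriction on the tolerance then read

$$\|\hat\Upsilon-\hat\Gamma\Theta^*\|_{\rm op}\le\nu,\qquad\tau\omega\le\nu.\tag{5}$$

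## 3 Main results

The results of this section are deterministic and hold for arbitrary surrogates. They rest on two lemmas. The first concerns the slack in the triangle inequality,

$$g(\Theta):=\|\Theta-\Theta^*\|_*+\|\Theta^*\|_*-\|\Theta\|_*,\qquad 0\le g(\Theta)\le2\|\Theta^*\|_*.$$

**Lemma 1.** *If $\Theta^*\in\mathbb B_q(R_q)$, then for every $\Theta$ and every $\eta>0$,*

$$g(\Theta)\le2R_q\eta^{1-q}+\frac{\|\Theta-\Theta^*\|_F^2}{2\eta}.$$

The second uses the fact that $\hat\Gamma$ acts on $\Delta$ by left multiplication.

**Lemma 2.** *Condition (3) is equivalent to $\lambda_{\min}(\hat\Gamma)\ge\alpha_1-\tau$. Condition (4) is equivalent to $\lambda_{\max}(\hat\Gamma)\le\alpha_2+\tau$.*

### 3.1 Statistical recovery bounds

**Theorem 1.** *Let $\Theta^*\in\mathbb B_q(R_q)\cap\mathbb S$. Suppose that (3) and (5) hold and that $\lambda\ge2\nu$. Then every global solution $\hat\Theta$ of (2) satisfies*

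$$\|\hat\Theta-\Theta^*\|_F^2\le25R_q\Big(\frac{\lambda}{\alpha_1}\Big)^{2-q},\qquad\|\hat\Theta-\Theta^*\|_*\le25R_q\Big(\frac{\lambda}{\alpha_1}\Big)^{1-q}.$$

**Remark 1.** The hypotheses are exactly those of [4, Theorem 1], where the constants are $544$ and $4+32\sqrt{17}$. In particular, $\hat\Gamma$ may be indefinite.

### 3.2 Computational algorithms

The proximal gradient method [11] with step size $1/v$ starts from $\Theta^0\in\mathbb S$ and sets

$$\Theta^{t+1}=\operatorname*{arg\,min}_{\Theta\in\mathbb S}\Big\{\frac v2\Big\|\Theta-\Theta^t+\frac{\hat\Gamma\Theta^t-\hat\Upsilon}{v}\Big\|_F^2+\lambda\|\Theta\|_*\Big\}.\tag{6}$$

Fix a global solution $\hat\Theta$ of (2), and put

$$\delta_0=\Psi(\Theta^0)-\Psi(\hat\Theta),\qquad\gamma=1-\frac{\alpha_1}{2v}.$$

**Theorem 2.** *Let $\Theta^*\in\mathbb B_q(R_q)\cap\mathbb S$. Suppose that (3)–(5) hold and that*

$$v\ge\max\{\alpha_1,\alpha_2\},\qquad\lambda\ge4\nu,\qquad\lambda^q\ge\frac{2\tau R_q}{\alpha_1}.$$

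*Then for every $t\ge0$,*

$$\|\Theta^t-\hat\Theta\|_F^2\le\frac4{\alpha_1}\Big(\gamma^{2t}\delta_0+2\tau\big(8\lambda^{1-q}R_q\big)^2\Big).\tag{7}$$

*If $\tau\le\alpha_1/2$ or $q=0$, the second term in the parentheses can be omitted.*

To recover [4, Theorem 2], recall the quantities in its statement:

$$\bar\epsilon_{\rm stat}=8\lambda^{-q/2}R_q^{1/2}\Big(\sqrt2\,\|\hat\Theta-\Theta^*\|_F+\lambda^{1-q/2}R_q^{1/2}\Big),$$

$$\kappa=\frac{1-\frac{\alpha_1}{8v}+\frac{256\tau\lambda^{-q}R_q}{\alpha_1}}{1-\frac{256\tau\lambda^{-q/2}R_q}{\alpha_1}},\qquad\xi=\tau\,\frac{\frac{\alpha_1}{8v}+\frac{512\tau\lambda^{q/2}R_q}{\alpha_1}+5}{1-\frac{256\tau\lambda^{-q/2}R_q}{\alpha_1}},$$

$$T(\delta^*)=\log_2\log_2\Big(\frac{\omega\lambda}{\delta^*}\Big)\Big(1+\frac{\log2}{\log(1/\kappa)}\Big)+\frac{\log(\delta_0/\delta^*)}{\log(1/\kappa)}.$$

The double logarithm counts epochs in [4], and we read it as zero when $\delta^*>\omega\lambda/2$; see Remark 2(iii).

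**Corollary 1** ([4, Theorem 2]). *Let $\Theta^*\in\mathbb B_q(R_q)\cap\mathbb S$. Suppose that (3)–(5) hold, that $\kappa\in(0,1)$, and that*

$$v\ge\max\{4\alpha_1,\alpha_2\},\qquad\lambda\ge4\nu,\qquad\lambda^q\ge\frac{128\tau R_q}{\alpha_1}.$$

*Then for every $\delta^*\ge\frac{8\xi}{1-\kappa}\bar\epsilon_{\rm stat}^2$ and every iteration $t\ge T(\delta^*)$,*

$$\|\Theta^t-\hat\Theta\|_F^2\le\frac4{\alpha_1}\Big(\delta^*+\frac{\delta^{*2}}{2\tau\omega^2}+2\tau\bar\epsilon_{\rm stat}^2\Big).$$

*Proof.* Since $\kappa$ and its numerator are positive, its denominator lies in $(0,1]$. Hence $\delta^*>0$ and $\kappa\ge1-\alpha_1/(8v)\ge\gamma^2$. For $t\ge T(\delta^*)$ it follows that $\gamma^{2t}\delta_0\le\kappa^t\delta_0\le\delta^*$. Also $8\lambda^{1-q}R_q\le\bar\epsilon_{\rm stat}$. Now apply (7). ∎

**Remark 2.** (i) The proof shows that the term $\delta^{*2}/(2\tau\omega^2)$ and the first summand of $T(\delta^*)$ can be dropped, and that any $\delta^*>0$ is allowed. The derivation in [4, Lemma B.2] produces $\lambda^{-q}$ where the printed $\kappa$ and $\xi$ have $\lambda^{\pm q/2}$. Our proof covers both versions.

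(ii) The deviation condition, the feasibility of $\Theta^0$ and the requirement $\kappa\in(0,1)$ are not listed in [4, Theorem 2], but its proof uses all three, so we have made them explicit. We have also written $\lambda\ge(128\tau R_q/\alpha_1)^{1/q}$ in a form that makes sense at $q=0$.

(iii) The statement would be false if the double logarithm could take negative values. Take $d_1=d_2=1$, $q=1/2$, $v=4$, $\hat\Gamma=\alpha_1=\alpha_2=\omega=R_q=\Theta^0=1$, $\hat\Upsilon=\Theta^*=0$ and $\lambda=4\nu=4\tau$, with $\tau$ small. The hypotheses hold, $\hat\Theta=0$, and the lower limit for $\delta^*$ is $O(\tau^2)$. As $\delta^*\uparrow\omega\lambda$, the formula for $T(\delta^*)$ tends to $-\infty$, and the bound at $t=0$ would give $1\le O(\tau)$.

## 4 Consequences for errors-in-variables regression

The probabilistic estimates in [4, Sect. 4] serve only to verify (3)–(5) for the surrogates (1). They are separate from the main theorems, and we neither use nor reprove them. Lemma 2 does, however, show what the hypotheses mean in two regimes.

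Suppose first that $\Sigma_x$ is positive definite and $\|\hat\Gamma-\Sigma_x\|_{\rm op}\le\lambda_{\min}(\Sigma_x)/2$. Then (3) and (4) hold with $\alpha_1=\lambda_{\min}(\Sigma_x)/2$, $\alpha_2=3\lambda_{\max}(\Sigma_x)/2$ and every $\tau>0$. All restrictions involving $\tau$ disappear from Theorems 1 and 2, and the iterates converge linearly to $\hat\Theta$ itself.

Suppose next that $n<d_1$. A unit vector $u$ with $Zu=0$ satisfies $u^\top\hat\Gamma u\le0$ for both surrogates, so (3) forces $\tau\ge\alpha_1$. The hypotheses of Corollary 1 then give $\lambda^{-q}R_q\le1/128$, and (B.3) below yields $\|\Theta^*\|_*\le\lambda/128$, with $\Theta^*=0$ if $q=0$. In this regime, therefore, the hypotheses of the convergence theorem admit only small signals.

## 5 Conclusion

We proved both main theorems of [4] in strengthened form, without subspace decompositions, cone conditions or epochs. The proof of Theorem 1 applies unchanged when $\hat\Gamma$ is any self-adjoint operator on matrices. The proof of Theorem 2 uses the multi-response structure through Lemma 2, and it would be interesting to find an equally short argument for general trace regression.

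## Appendix A. Proof of Theorem 1

*Proof of Lemma 1.* We use Mirsky's inequality [9],

$$\sum_{j=1}^d|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|_*,\tag{A.1}$$

and recall a classical proof for completeness. For symmetric $A$ and $B$, write $A-B=P-N$ with $P,N\succeq0$ and $\operatorname{trace}(P+N)=\|A-B\|_*$. The matrix $C=A+N=B+P$ dominates both $A$ and $B$. By the min-max principle, the ordered eigenvalues $\mu_j$ satisfy

$$|\mu_j(A)-\mu_j(B)|\le\big(\mu_j(C)-\mu_j(A)\big)+\big(\mu_j(C)-\mu_j(B)\big).$$

The right-hand sides sum to $\operatorname{trace}(N+P)$. For general $A$ and $B$, apply this to $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$, whose eigenvalues are $\pm\sigma_j$ together with zeros. Dividing by two gives (A.1).

Now let $\Delta=\Theta-\Theta^*$. Since $x+y-|x-y|=2\min\{x,y\}$, inequality (A.1) with $A=\Theta^*$ and $B=-\Delta$ gives

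$$g(\Theta)\le2\sum_{j=1}^d\min\{\sigma_j(\Theta^*),\sigma_j(\Delta)\}.$$

For $x,y\ge0$ we have

$$\min\{x,y\}\le x^q\eta^{1-q}+\frac{y^2}{4\eta}.$$

Indeed, if $x\le\eta$, then $x\le x^q\eta^{1-q}$. If $x>\eta$, then $\eta\le x^q\eta^{1-q}$ and $y\le\eta+y^2/(4\eta)$. Summing over $j$ proves the lemma. ∎

*Proof of Theorem 1.* For any $\Theta$, with $\Delta=\Theta-\Theta^*$, expanding the quadratic and using (3) and (5) gives

$$\begin{aligned}\Psi(\Theta)-\Psi(\Theta^*)&=\tfrac12\langle\hat\Gamma\Delta,\Delta\rangle-\langle\hat\Upsilon-\hat\Gamma\Theta^*,\Delta\rangle+\lambda\big(\|\Delta\|_*-g(\Theta)\big)\\&\ge\frac{\alpha_1}2\|\Delta\|_F^2-\frac\tau2\|\Delta\|_*^2+(\lambda-\nu)\|\Delta\|_*-\lambda g(\Theta).\end{aligned}\tag{A.2}$$

Take $\Theta=\hat\Theta$, so that the left-hand side is nonpositive, and write $g=g(\hat\Theta)$. By feasibility, $\|\Delta\|_*\le2\omega$ and

$$2\|\Delta\|_*-g=\|\Delta\|_*-\|\Theta^*\|_*+\|\hat\Theta\|_*\le2\|\hat\Theta\|_*\le2\omega.$$

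Therefore

$$\tau\|\Delta\|_*^2\le\tau\|\Delta\|_*\Big(\omega+\frac g2\Big)\le\nu\big(\|\Delta\|_*+g\big).$$

Insert this into (A.2), use $\nu\le\lambda/2$ and multiply by four. Together with Lemma 1, this yields

$$2\alpha_1\|\Delta\|_F^2+\lambda\|\Delta\|_*\le5\lambda g\le10\lambda R_q\eta^{1-q}+\frac{5\lambda}{2\eta}\|\Delta\|_F^2.$$

The choice $\eta=5\lambda/(2\alpha_1)$ gives

$$\alpha_1\|\Delta\|_F^2+\lambda\|\Delta\|_*\le25\lambda R_q\Big(\frac\lambda{\alpha_1}\Big)^{1-q},$$

which contains both bounds. ∎

## Appendix B. Proof of Theorem 2

*Proof of Lemma 2.* For unit vectors $u$ and $w$, the matrix $\Delta=uw^\top$ has $\|\Delta\|_F=\|\Delta\|_*=1$ and $\langle\hat\Gamma\Delta,\Delta\rangle=u^\top\hat\Gamma u$. So (3) and (4) imply the eigenvalue bounds. Conversely, apply the eigenvalue bounds to each column of $\Delta$ and use $\|\Delta\|_F\le\|\Delta\|_*$. ∎

*Proof of Theorem 2.* By Lemma 2 and $v\ge\alpha_2$, the eigenvalues of $vI-\hat\Gamma$ lie in $[-\tau,\,v-\alpha_1+\tau]$. Since $v\ge\alpha_1$,

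$$\|vI-\hat\Gamma\|_{\rm op}\le v-\alpha_1+\tau.\tag{B.1}$$

If $f$ is differentiable and $A$ minimizes $f+\lambda\|\cdot\|_*$ over $\mathbb S$, then $\langle\nabla f(A),A-M\rangle\le\lambda(\|M\|_*-\|A\|_*)$ for all $M\in\mathbb S$. To see this, compare $A$ with $A+s(M-A)$, use convexity of the norm and let $s\downarrow0$. Applied to (6) and to (2), this shows that both pairs $(\Theta,\Theta^+)=(\Theta^t,\Theta^{t+1})$ and $(\Theta,\Theta^+)=(\hat\Theta,\hat\Theta)$ satisfy

$$\big\langle v(\Theta^+-\Theta)+\hat\Gamma\Theta-\hat\Upsilon,\ \Theta^+-M\big\rangle\le\lambda\big(\|M\|_*-\|\Theta^+\|_*\big)\quad\text{for all }M\in\mathbb S.\tag{B.2}$$

**Case 1: $\tau\le\alpha_1/2$.** Add (B.2) for the first pair with $M=\hat\Theta$ to (B.2) for the second pair with $M=\Theta^{t+1}$. The nuclear norms cancel, leaving

$$v\|\Theta^{t+1}-\hat\Theta\|_F^2\le\big\langle(vI-\hat\Gamma)(\Theta^t-\hat\Theta),\ \Theta^{t+1}-\hat\Theta\big\rangle.$$

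By (B.1), $\|\Theta^{t+1}-\hat\Theta\|_F\le\gamma\|\Theta^t-\hat\Theta\|_F$.

Next expand the quadratic part of $\Psi$ around $\hat\Theta$. Using (B.2) for the second pair with $M=\Theta^0$, and then Lemma 2, we get

$$\delta_0\ge\tfrac12\big\langle\hat\Gamma(\Theta^0-\hat\Theta),\Theta^0-\hat\Theta\big\rangle\ge\frac{\alpha_1}4\|\Theta^0-\hat\Theta\|_F^2.$$

Hence $\|\Theta^t-\hat\Theta\|_F^2\le4\gamma^{2t}\delta_0/\alpha_1$, as claimed.

**Case 2: $\tau>\alpha_1/2$.** Here

$$\sum_{j=1}^d\Big(\frac{\sigma_j(\Theta^*)}\lambda\Big)^q\le\lambda^{-q}R_q\le\frac{\alpha_1}{2\tau}<1.$$

Each ratio $\sigma_j(\Theta^*)/\lambda$ is thus less than one, and so at most its $q$-th power. Consequently

$$a:=\|\Theta^*\|_*\le\lambda^{1-q}R_q,\qquad\text{and }a=0\text{ if }q=0.\tag{B.3}$$

For either pair, put $\Delta=\Theta-\Theta^*$ and $\Delta^+=\Theta^+-\Theta^*$, and take $M=\Theta^*$ in (B.2). Since $\|\Theta^+\|_*\ge\|\Delta^+\|_*-a$,

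$$v\|\Delta^+\|_F^2\le\big\langle(vI-\hat\Gamma)\Delta,\Delta^+\big\rangle+\big\langle\hat\Upsilon-\hat\Gamma\Theta^*,\Delta^+\big\rangle+\lambda\big(2a-\|\Delta^+\|_*\big).$$

Now use (B.1), (5) and $\tau\|\Delta\|_F\le2\tau\omega\le2\nu$. As $\|\Delta^+\|_F\le\|\Delta^+\|_*$ and $\lambda\ge4\nu$, we obtain

$$\begin{aligned}v\|\Delta^+\|_F^2&\le(v-\alpha_1)\|\Delta\|_F\|\Delta^+\|_F+2\lambda a-(\lambda-3\nu)\|\Delta^+\|_*\\&\le v\gamma\|\Delta\|_F\|\Delta^+\|_F+\frac\lambda4\big(8a-\|\Delta^+\|_F\big).\end{aligned}$$

The last term is negative when $\|\Delta^+\|_F>8a$, so

$$\|\Delta^+\|_F\le\max\{8a,\ \gamma\|\Delta\|_F\}.$$

Since $0<\gamma<1$, applying this to the pair $(\hat\Theta,\hat\Theta)$ and inductively to the iterates gives

$$\|\hat\Theta-\Theta^*\|_F\le8a,\qquad\|\Theta^t-\Theta^*\|_F\le\max\{8a,\ \gamma^t\|\Delta^0\|_F\},\tag{B.4}$$

where $\Delta^0=\Theta^0-\Theta^*$.

It remains to bound $\Delta^0$. We have $\tau\|\Delta^0\|_*\le2\nu$ and $g(\Theta^0)\le2a$, so (A.2) yields

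$$\delta_0\ge\Psi(\Theta^0)-\Psi(\Theta^*)\ge\frac{\alpha_1}2\|\Delta^0\|_F^2+\frac\lambda2\big(\|\Delta^0\|_*-4a\big).$$

Thus either $\|\Delta^0\|_F\le4a$ or $\|\Delta^0\|_F^2\le2\delta_0/\alpha_1$. In both cases (B.4) gives $\|\Theta^t-\Theta^*\|_F^2\le64a^2+2\gamma^{2t}\delta_0/\alpha_1$, and therefore

$$\|\Theta^t-\hat\Theta\|_F^2\le2\|\Theta^t-\Theta^*\|_F^2+2\|\hat\Theta-\Theta^*\|_F^2\le\frac4{\alpha_1}\gamma^{2t}\delta_0+4(8a)^2.$$

Since $4<8\tau/\alpha_1$, both (7) and the assertion for $q=0$ follow from (B.3). ∎
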